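# A short proof of the equivalence between Good-Turing and Bayesian nonparametric estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Favaro, Nipoti and Teh showed that, under a two parameter Poisson-Dirichlet prior with $\sigma\in(0,1)$ and $\theta>-\sigma$, the Bayesian estimator of the probability of drawing a species of any fixed frequency is almost surely asymptotically equivalent to a smoothed Good-Turing estimator. Their proof rests on two limit theorems for species counts. We give a short proof that uses neither. Summing the sampling formula over the sample size makes the species frequencies independent, and a binomial tail bound then suffices. For the Dirichlet prior, $\sigma=0$, we show that the equivalence holds in mean and fails almost surely as a statement about ratios. We also give self-contained proofs of the extensions to Gibbs-type priors with $\sigma\in(0,1)$, excluding one-species populations, and to an additional unobserved sample under the Poisson-Dirichlet prior.

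KEYWORDS: Bayesian nonparametrics; discovery probability; Gibbs-type prior; Good-Turing estimator; Sibuya distribution; two parameter Poisson-Dirichlet prior.

## 1 Introduction

Suppose that individuals $X_1,X_2,\dots$ are drawn from a population whose species have unknown proportions $(p_i)_{i\ge1}$. The $(m;l)$-discovery $\mathcal D_{n,m}(l)$ is the total proportion of the species that appear exactly $l$ times among the first $n+m$ individuals. It is to be estimated from the first $n$. Let $K_n$ be the number of species among these $n$ individuals, and $M_{l,n}$ the number of species with frequency $l$. The Good-Turing estimator of the $(0;l)$-discovery (Good, 1953) is
$$\check{\mathcal D}_{n,0}(l)=(l+1)\frac{M_{l+1,n}}{n},$$
where in practice $M_{l+1,n}$ is replaced by a smoothed value. The Bayesian nonparametric approach of Lijoi et al. (2007) and Favaro et al. (2012) instead places a prior on the $p_i$'s and uses the posterior mean $\hat{\mathcal D}_{n,m}(l)$ of $\mathcal D_{n,m}(l)$.

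Theorem 1 of Favaro et al. (2016a,b) links the two approaches. Under the two parameter Poisson-Dirichlet prior $\mathrm{PD}(\sigma,\theta)$ with $\sigma\in(0,1)$, and for fixed $l$, the estimator $\hat{\mathcal D}_{n,0}(l)$ is asymptotically equivalent to $\check{\mathcal D}_{n,0}(l)$. It remains so when the counts $M_{l,n}$ are smoothed to $s_lK_n$, where
$$s_l=\frac{\sigma(1-\sigma)_{l-1}}{l!},\qquad l\ge1,$$
and $(a)_r=a(a+1)\cdots(a+r-1)$.

The difficulty lies in proving that $M_{l,n}/K_n\to s_l$ almost surely. The proofs known to us establish three facts: $K_n/n^\sigma$ converges, its limit $S$ is positive, and $M_{l,n}/n^\sigma\to s_lS$. The route cited by Favaro et al. (2016a,b) combines a likelihood ratio martingale (Pitman, 2006, Theorem 3.8) with occupancy theory for regularly varying proportions (Gnedin et al., 2007). Bercu and Favaro (2024) give a more elementary route. They use a martingale for $K_n$, identify $S$ through its moments, and build a further martingale for each $M_{l,n}$. Pereira et al. (2018) obtain quantitative versions from recursions in $l$ and Freedman's inequality.

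In this paper we compare $M_{l,n}$ with $K_n$ directly, and none of the three facts is needed. For $\theta\ge1$ the comparison takes one line, display (6) below. The remaining values of $\theta$ follow by deleting species. The only estimate used is the binomial tail bound, and the only fact used about the growth of $K_n$ is that $K_n\to\infty$. The argument does not recover $S$, which Favaro et al. (2016a,b) also use for credible intervals.

The ingredients are classical. Describing the frequencies as independent variables conditioned on their sum is Kolchin's representation; see Pitman (2006, Chapter 1). The closest uses of it that we know are by Dolera and Favaro (2021) and Peng and Zhou (2025), for $K_n$, and by Maller and Shemehsavar (2026), who handle the conditioning by local limit theorems and obtain limit laws for the $M_{l,n}$'s. Gaining independence by letting the size vary is an old device; see, e.g., Shepp and Lloyd (1966). The deletion property is also well known; see Gnedin et al. (2010). Our contribution is the observation that these ingredients alone give the almost sure statement.

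Section 2 recalls the estimators and the sampling formula. Section 3 proves the main theorem, and then treats Gibbs-type priors by a separate argument. Section 4 deals with the $(m;l)$-discovery. Theorems are numbered as in Favaro et al. (2016a).

## 2 Bayesian nonparametric estimators and the sampling formula

Let $\sigma\in[0,1)$ and $\theta>-\sigma$. A sample under the $\mathrm{PD}(\sigma,\theta)$ prior is characterized by the following predictive rule (Pitman, 1995). If $X_1,\dots,X_n$ contain $k$ species with frequencies $n_1,\dots,n_k$, then $X_{n+1}$ belongs to a new species, or to the $i$-th observed species, with respective probabilities
$$\frac{\theta+\sigma k}{\theta+n}\qquad\text{and}\qquad\frac{n_i-\sigma}{\theta+n}.\tag{1}$$
Hence the estimators of the $(0;l)$-discovery are
$$\hat{\mathcal D}_{n,0}(0)=\frac{\theta+\sigma K_n}{\theta+n},\qquad \hat{\mathcal D}_{n,0}(l)=\frac{(l-\sigma)M_{l,n}}{\theta+n}\quad(l\ge1).\tag{2}$$
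Moreover $K_n\to\infty$ almost surely, because the probability of no new species after time $n$ is at most $\prod_{i\ge n}\{1-(\theta+\sigma)/(\theta+i)\}=0$.

Let $\theta>0$. Multiplying the probabilities (1), a given partition of $\{1,\dots,n\}$ into species of sizes $n_1,\dots,n_k$ has probability
$$\frac{\prod_{i=0}^{k-1}(\theta+i\sigma)}{(\theta)_n}\prod_{i=1}^k(1-\sigma)_{n_i-1}.\tag{3}$$
Let $\mathbf N_n=(N_{1,n},\dots,N_{K_n,n})$ list the frequencies in uniformly random order. Its distribution is (3) multiplied by $n!/(k!\,n_1!\cdots n_k!)$. For $\sigma\in(0,1)$ this reads
$$\mathbb P[K_n=k,\ \mathbf N_n=(n_1,\dots,n_k)]=\frac{n!}{(\theta)_n}\,\frac{(\theta/\sigma)_k}{k!}\,s_{n_1}\cdots s_{n_k},\qquad n_1+\dots+n_k=n.\tag{4}$$

For $\sigma\in(0,1)$ the $s_l$'s form a probability distribution, known as the Sibuya distribution. Indeed they are the successive decrements of $\prod_{i\le l}(1-\sigma/i)$, which decreases from $1$ to $0$. Let $\xi_1,\xi_2,\dots$ be independent with this distribution. For fixed $l$, the variable $B_k=\#\{i\le k:\xi_i=l\}$ is binomial with parameters $(k,s_l)$. The inequality of Hoeffding (1963) states that
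$$\mathbb P[|B_k-s_lk|>\varepsilon k]\le2e^{-2\varepsilon^2k},\qquad\varepsilon>0.\tag{5}$$

## 3 Good-Turing estimators via independent frequencies

We write $a_n\simeq b_n$ if $a_n/b_n\to1$. This is the meaning that Favaro et al. (2016b) give to the informal "approximately equal" of Favaro et al. (2016a). The index $l$ is fixed throughout, as it is in their proofs.

**Lemma 1.** *Consider a $\mathrm{PD}(\sigma,\theta)$ prior with $\sigma\in(0,1)$ and $\theta>-\sigma$. For every $l\ge1$ and $\varepsilon>0$ there is an integrable random variable $R\ge0$ such that, almost surely,*
$$|M_{l,n}-s_lK_n|\le\varepsilon K_n+R\qquad\text{for all }n\ge1.$$

*Proof of Lemma 1.* First let $\theta\ge1$. Since $|M_{l,n}-s_lK_n|\le K_n$, the inequality holds with
$$R=\sum_{n\ge1}K_n\,\mathbb 1\{|M_{l,n}-s_lK_n|>\varepsilon K_n\}.$$
We compute $\mathbb E[R]$ from (4), using $n!\le(\theta)_n$. Every vector $(n_1,\dots,n_k)$ of positive integers occurs for exactly one $n$, and $s_{n_1}\cdots s_{n_k}$ is the probability that $(\xi_1,\dots,\xi_k)$ equals it. So, by (5) and the ratio test,
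$$\mathbb E[R]\le\sum_{k\ge1}k\,\frac{(\theta/\sigma)_k}{k!}\,\mathbb P[|B_k-s_lk|>\varepsilon k]\le2\sum_{k\ge1}k\,\frac{(\theta/\sigma)_k}{k!}\,e^{-2\varepsilon^2k}<\infty.\tag{6}$$

It remains to show that the lemma for $\theta+\sigma$ implies the lemma for $\theta$. Delete all individuals of the same species as $X_1$. Infinitely many are retained, since $K_n\to\infty$. Suppose that so far $n'$ individuals have been retained, in $k'$ species with frequencies $n_i'$. By (1), given the past and given that the next individual is retained, it is new or joins the $i$-th retained species with respective probabilities
$$\frac{\theta+\sigma+\sigma k'}{\theta+\sigma+n'}\qquad\text{and}\qquad\frac{n'_i-\sigma}{\theta+\sigma+n'}.$$
These do not depend on the deleted individuals, so the retained sequence follows rule (1) with parameter $(\sigma,\theta+\sigma)$. Let $R'$ be the variable that the lemma provides for it. Restoring one species changes $M_{l,n}-s_lK_n$ by at most $1$ and increases $K_n$. Hence $R=R'+1$ works. $\square$

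**Theorem 1.** *Consider a sample under a $\mathrm{PD}(\sigma,\theta)$ prior, fix $l\ge0$, and let $n\to\infty$.*

*i) If $\sigma\in(0,1)$ and $\theta>-\sigma$, then almost surely*
$$\hat{\mathcal D}_{n,0}(l)\simeq(l+1)\frac{M_{l+1,n}}{n}\simeq(l+1)\frac{\frac{\sigma(1-\sigma)_l}{(l+1)!}K_n}{n}.\tag{7}$$

*ii) If $\sigma=0$ and $\theta>0$, then*
$$\mathbb E[\hat{\mathcal D}_{n,0}(l)]\simeq(l+1)\frac{\mathbb E[M_{l+1,n}]}{n}\simeq(l+1)\frac{\frac{\theta}{l+1}}{n}.\tag{8}$$
*Moreover $(n\hat{\mathcal D}_{n,0}(l),n\check{\mathcal D}_{n,0}(l))$ converges in distribution to $(W_l,W_{l+1})$. Here $W_0=\theta$ and $W_i=iZ_i$ for $i\ge1$, where the $Z_i$'s are independent Poisson variables with means $\theta/i$.*

*Proof of Theorem 1.* i) Since $K_n\to\infty$, Lemma 1 gives $M_{i,n}/K_n\to s_i$ almost surely for every $i\ge1$. Insert this in (2), and use $s_1=\sigma$ and $(l-\sigma)s_l=(l+1)s_{l+1}$.

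ii) We use the classical factorial moment computation of Watterson (1974); see also Arratia et al. (1992). Set $c_n=n!/(\theta)_n$. By (3), the counts $(M_{i,n})_i$ equal $(m_i)_i$ with probability $c_n\prod_i(\theta/i)^{m_i}/m_i!$ whenever $\sum_i im_i=n$. Take integers $r_i\ge0$ with $r=\sum_i ir_i\le n$. Shifting each summation index $m_i$ by $r_i$ gives
$$\mathbb E\Big[\prod_iM_{i,n}(M_{i,n}-1)\cdots(M_{i,n}-r_i+1)\Big]=\frac{c_n}{c_{n-r}}\prod_i\Big(\frac\theta i\Big)^{r_i}\longrightarrow\prod_i\Big(\frac\theta i\Big)^{r_i}.$$
Thus $\mathbb E[M_{i,n}]\to\theta/i$ and, by the method of moments, any finite collection of the $M_{i,n}$'s converges jointly in distribution to the corresponding $Z_i$'s. Both claims now follow from (2). $\square$

The form of part ii) needs a comment. Favaro et al. (2016a) state the Dirichlet case informally and without expectations, with smoothed count $\theta/(l+1)$. (The divisor $l+1$ is missing from their display (17), but appears in their discussion and in their (36).) That statement is false if read as in (7), even in probability. Indeed, by part ii), the event that $\check{\mathcal D}_{n,0}(l)=0<\hat{\mathcal D}_{n,0}(l)$ has a positive limiting probability. What the Poisson limits invoked in their proof do yield is part ii). Favaro et al. (2016b) state the theorem only for $\sigma\in(0,1)$.

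This completes the main result, and we turn to Gibbs-type priors (Gnedin and Pitman, 2006). Here the $X_i$'s are conditionally independent draws from a discrete random probability measure with weights $(p_i)_{i\ge1}$, and the probabilities (1) become
$$\frac{V_{n+1,k+1}}{V_{n,k}}\qquad\text{and}\qquad(n_i-\sigma)\frac{V_{n+1,k}}{V_{n,k}}.\tag{9}$$
The nonnegative weights satisfy $V_{1,1}=1$ and $V_{n,k}=V_{n+1,k+1}+(n-\sigma k)V_{n+1,k}$. Favaro et al. (2016a) extend (7) to this class by quoting asymptotics for $K_n$, $M_{l,n}$ and the ratios in (9). Arbel et al. (2017) give a proof for weights represented as integrals against a tilted stable density. The proof below needs no representation of the weights. One-species populations must be excluded, since for them $M_{l+1,n}$ is eventually zero.

**Theorem 2.** *Consider a sample under a Gibbs-type prior with $\sigma\in(0,1)$, and fix $l\ge0$. Then (7) holds almost surely on the event that the population has at least two species.*

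*Proof of Theorem 2.* By (9), $(K_n)$ is a Markov chain, and (3) holds with first factor $V_{n,k}$. Hence, given $K_n=k$, the vector $\mathbf N_n$ is distributed as $(\xi_1,\dots,\xi_k)$ given $T_k=n$, where $T_k=\xi_1+\dots+\xi_k$. Note that $s_r$ is decreasing and, by Stirling's formula, $s_r\simeq\sigma r^{-1-\sigma}/\Gamma(1-\sigma)$. Almost sure statements below refer to the event in the theorem.

*Step 1: $K_n/n\to0$ and $K_n/\log n\to\infty$.* For every $I$, the law of large numbers, applied given the population, yields $\limsup K_n/n\le\sum_{i>I}p_i$. This proves the first claim.

For the second, there is a $b\in(0,1)$ such that
$$\mathbb P[\xi_1=1\mid T_2=r]\ge\frac{\sigma s_{r-1}}{2s_{\lceil r/2\rceil}}\ge b\qquad\text{for all }r\ge2.$$
Conditioning on $T_2$ gives $\mathbb P[\xi_1=1\mid T_k]\ge b$ for $k\ge2$, and so $\mathbb E[M_{1,i}\mid K_i]\ge b(K_i-1)$. By exchangeability, $\mathbb E[K_i-K_{i-1}\mid K_i]=\mathbb E[M_{1,i}\mid K_i]/i$. The Markov property then gives, for $2\le i\le n$,
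$$\mathbb E[K_{i-1}-1\mid K_i,K_n]\le(1-b/i)(K_i-1).$$
Dividing by $K_n$ and iterating, we obtain for fixed $h$
$$\mathbb E\Big[\frac{K_h-1}{K_n}\Big]\le\prod_{i=h+1}^n\Big(1-\frac bi\Big)=O(n^{-b}).$$
Therefore $\sum_r r(K_h-1)/K_{2^r}<\infty$ almost surely, for every $h$. Since $K_h\ge2$ for some $h$, we get $K_{2^r}/r\to\infty$. The claim follows because $K_n$ is nondecreasing.

*Step 2: $M_{l,n}/K_n\to s_l$ for every $l\ge1$.* Fix $\varepsilon>0$ and choose an integer $L$ with $\mathbb P[\xi_1\le L]\ge e^{-\varepsilon^2}$. If $k\le n/L$ and $\xi_1,\dots,\xi_{k-1}\le L$, then $1\le n-T_{k-1}\le n$. Hence $\mathbb P[T_k=n]\ge e^{-\varepsilon^2k}s_n$. By (5), for $4\varepsilon^{-2}\log n\le k\le n/L$,
$$\mathbb P[|M_{l,n}-s_lk|>\varepsilon k\mid K_n=k]\le\frac{2e^{-\varepsilon^2k}}{s_n}\le\frac{2}{n^4s_n}.$$
The bound is summable in $n$, and by Step 1 $K_n$ eventually lies in the stated range. The Borel-Cantelli lemma proves the claim.

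*Step 3: $n\hat{\mathcal D}_{n,0}(0)-M_{1,n}=o(K_n)$.* We use the standard comparison with Poisson counts (Mitzenmacher and Upfal, 2005, Chapter 5). Related bounds for the missing mass are in Ben-Hamou et al. (2017).

Fix the $p_i$'s and $|t|\le1/2$, and let the $Y_i$'s be independent Poisson variables with means $\lambda_i=np_i$. Set $F_i=e^{t\lambda_i}$ if $Y_i=0$, and $F_i=1-t^{Y_i}$ otherwise. Then $F_i>0$ and
$$\mathbb E[F_i]=e^{-\lambda_i}\big(e^{t\lambda_i}+e^{\lambda_i}-e^{t\lambda_i}\big)=1,$$
so $\mathbb E[\prod_iF_i]\le1$ by Fatou's lemma. The event $\sum_iY_i=n$ has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Given this event, the $Y_i$'s are distributed as the species counts of a sample of size $n$. After averaging over the prior, we get
$$\mathbb E\Big[e^{tn\mathcal D_{n,0}(0)}\prod_{i=1}^{K_n}\big(1-t^{N_{i,n}}\big)\Big]\le e\sqrt n.$$
Now $1-t\ge e^{-t-2t^2}$, and $1-t^r\ge e^{-2t^2}$ for $r\ge2$. With Jensen's inequality given $X_1,\dots,X_n$, this yields
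$$\mathbb E\Big[\exp\big\{t\big(n\hat{\mathcal D}_{n,0}(0)-M_{1,n}\big)-2t^2K_n\big\}\Big]\le e\sqrt n.$$
By Markov's inequality and the Borel-Cantelli lemma, the exponent is eventually at most $2\log n$. Taking $t=\pm\varepsilon$ with $0<\varepsilon\le1/2$, we have eventually
$$|n\hat{\mathcal D}_{n,0}(0)-M_{1,n}|\le2\varepsilon K_n+2\varepsilon^{-1}\log n,$$
and the claim follows from Step 1.

Steps 2 and 3 give (7) for $l=0$. In particular $\hat{\mathcal D}_{n,0}(0)\to0$, by Step 1. For $l\ge1$, (9) and the recursion for the weights give
$$\hat{\mathcal D}_{n,0}(l)=(l-\sigma)M_{l,n}\frac{1-\hat{\mathcal D}_{n,0}(0)}{n-\sigma K_n}\simeq\frac{(l-\sigma)s_lK_n}{n}=\frac{(l+1)s_{l+1}K_n}{n}.$$
Together with Step 2, this is (7). $\square$

## 4 On the estimators for the $(m;l)$-discovery

We return to the $\mathrm{PD}(\sigma,\theta)$ prior and fix the observed sample. By (1), future species counts depend on the sample only through its partition into species. Let $A$ be the event that this partition occurs, so that $\mathbb P[A]>0$. Set
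$$\hat{\mathcal K}^{(n)}_m=\mathbb E[K_{n+m}-K_n\mid A],\qquad\hat{\mathcal M}^{(n)}_{l,m}=\mathbb E[M_{l,n+m}\mid A].$$
If the sample contains $j$ species, then (2) and the tower property give
$$\hat{\mathcal D}_{n,m}(0)=\frac{\theta+\sigma(j+\hat{\mathcal K}^{(n)}_m)}{\theta+n+m},\qquad\hat{\mathcal D}_{n,m}(l)=\frac{(l-\sigma)\hat{\mathcal M}^{(n)}_{l,m}}{\theta+n+m}\quad(l\ge1).\tag{10}$$
Because the remainder in Lemma 1 is integrable, the lemma applies directly to these posterior means.

**Theorem 3.** *Consider a $\mathrm{PD}(\sigma,\theta)$ prior, fix the observed sample and $l\ge0$, and let $m\to\infty$.*

*i) If $\sigma\in(0,1)$ and $\theta>-\sigma$, then*
$$\hat{\mathcal D}_{n,m}(l)\simeq(l+1)\frac{\hat{\mathcal M}^{(n)}_{l+1,m}}{m}\simeq(l+1)\frac{\frac{\sigma(1-\sigma)_l}{(l+1)!}\hat{\mathcal K}^{(n)}_m}{m}.$$

*ii) If $\sigma=0$ and $\theta>0$, then*
$$\hat{\mathcal D}_{n,m}(l)\simeq(l+1)\frac{\hat{\mathcal M}^{(n)}_{l+1,m}}{m}\simeq(l+1)\frac{\frac{\theta}{l+1}}{m}.$$

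*Proof of Theorem 3.* i) For every $r\ge1$ and $\varepsilon>0$, Lemma 1 gives
$$\big|\hat{\mathcal M}^{(n)}_{r,m}-s_r(j+\hat{\mathcal K}^{(n)}_m)\big|\le\varepsilon(j+\hat{\mathcal K}^{(n)}_m)+\mathbb E[R]/\mathbb P[A].$$
By monotone convergence $\hat{\mathcal K}^{(n)}_m\to\infty$. Hence $\hat{\mathcal M}^{(n)}_{r,m}\simeq s_r\hat{\mathcal K}^{(n)}_m$, and we conclude from (10) as in Theorem 1.

ii) By (10) it suffices to show that $\hat{\mathcal M}^{(n)}_{r,m}\to\theta/r$ for every $r\ge1$. Each of the $j$ observed species is drawn at time $i+1>n$ with conditional probability at least $1/(\theta+i)$, hence infinitely often. By bounded convergence, their contribution to $\hat{\mathcal M}^{(n)}_{r,m}$ tends to zero.

By exchangeability, the other species contribute $\binom mr$ times the probability that the last $r$ individuals form a species of their own. By (1), this contribution is
$$\binom mr\frac{\theta\,(r-1)!}{(\theta+n+m-r)_r}\longrightarrow\frac\theta r.\qquad\square$$

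## References

Arbel, J., Favaro, S., Nipoti, B. and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. *Statist. Sinica*, **27**, 839–858.

Arratia, R., Barbour, A.D. and Tavaré, S. (1992). Poisson process approximations for the Ewens sampling formula. *Ann. Appl. Probab.*, **2**, 519–535.

Ben-Hamou, A., Boucheron, S. and Ohannessian, M.I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, **23**, 249–287.

Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens-Pitman model. arXiv:2404.07694.

Dolera, E. and Favaro, S. (2021). A compound Poisson perspective of Ewens-Pitman sampling model. arXiv:2111.02731.

Favaro, S., Lijoi, A. and Prünster, I. (2012). A new estimator of the discovery probability. *Biometrics*, **68**, 1188–1196.

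Favaro, S., Nipoti, B. and Teh, Y.W. (2016a). Rediscovery of Good-Turing estimators via Bayesian nonparametrics. *Carlo Alberto Notebooks*, No. 486.

Favaro, S., Nipoti, B. and Teh, Y.W. (2016b). Rediscovery of Good-Turing estimators via Bayesian nonparametrics. *Biometrics*, **72**, 136–145. arXiv:1401.0303.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.*, **4**, 146–171.

Gnedin, A., Haulk, C. and Pitman, J. (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics*. Cambridge University Press.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, **138**, 5674–5685.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, **40**, 237–264.

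Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Lijoi, A., Mena, R.H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika*, **94**, 769–786.

Maller, R.A. and Shemehsavar, S. (2026). Limit theorems for the Pitman-Yor frequency spectrum. arXiv:2607.23401.

Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.

Peng, Z. and Zhou, Y. (2025). Precise deviations for the Ewens-Pitman model. arXiv:2512.12323.

Pereira, A., Oliveira, R.I. and Ribeiro, R. (2018). Concentration in the generalized Chinese restaurant process. arXiv:1806.09656.

Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, **102**, 145–158.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875. Springer.

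Shepp, L.A. and Lloyd, S.P. (1966). Ordered cycle lengths in a random permutation. *Trans. Amer. Math. Soc.*, **121**, 340–357.

Watterson, G.A. (1974). The sampling theory of selectively neutral alleles. *Adv. Appl. Probab.*, **6**, 463–488.
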